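# Cross-validated Ridge Regression: The Threshold for Dominating Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression is usually tuned by cross-validation (CV), or a fast approximation to it, in the expectation that it will predict better than least squares. Existing guarantees compare the tuned estimator with an oracle or with exact CV, and their error terms are too large to confirm this expectation. We determine when it holds for every coefficient vector in a Gaussian linear model with $n$ observations and $d$ covariates. The answer depends on the effective rank $T$ of the inverse Gram matrix. We show that (i) for every design with $n\ge2d$, generalized CV dominates least squares if and only if $T\gtrsim d^{3/4}+d^{3/2}/\sqrt n$, up to absolute constants; (ii) at low leverage, leave-one-out CV and its Newton approximations obey the same $d^{3/4}$ threshold, apart from a small leverage term that cannot be dropped; and (iii) a safeguard against switching between modes of the criterion lowers the threshold to a constant. The exponent $3/4$ comes from multimodality of the CV curve. For designs with one weak direction, the threshold is $(0.8217\ldots+o(1))\,d^{3/4}$.

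## 1 Introduction

For each coefficient vector, some amount of ridge regularization improves on least squares (Hoerl and Kennard, 1970). A data-driven amount of shrinkage can improve on it for all coefficient vectors at once (James and Stein, 1961). In practice, the amount is chosen by leave-one-out CV (Stone, 1974) or by an approximation such as generalized CV (GCV; Golub et al., 1979). Does this choice have the James–Stein property? To our knowledge, the answer is known only for orthogonal designs.

Wilson, Kasy and Mackey (2020) showed that Newton approximations track CV uniformly over the tuning parameter. They also observed that the ridge CV curve can have several minimizers, and they bounded the distance between the corresponding estimators. Their general bound has the same order as the error of least squares itself, so it leaves open whether tuning helps or hurts. We show that the multimodality they observed decides this question.

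We make three contributions.

- We find the *dominance threshold* of GCV for every design with $n\ge 2d$, up to absolute constants (Thm. 1).
- We treat *leave-one-out CV and its Newton approximations* (Thm. 2). We identify two failure modes: a second minimum of the criterion, for which we obtain the sharp constant (Thm. 3), and unequal leverages (Prop. 4).
- We propose *guarded GCV*, which dominates least squares once the effective rank and $n/d$ exceed a constant, and which still satisfies an oracle inequality (Thm. 5).

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable, and $\Phi,\phi$ for the standard normal distribution function and density.

## 2 Cross-validation for Ridge Regression

Let $y\sim N(X\beta,\sigma^2I_n)$, where $X\in\mathbb R^{n\times d}$ is fixed and has rank $d<n$. For a positive definite $\Omega$, define
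$$\hat\beta(\lambda)=\arg\min_{\beta'}\ \|y-X\beta'\|^2+\lambda\,\beta'^\top\Omega\beta',\qquad \hat\beta(\infty)=0 .$$
Let $H_\lambda=X(X^\top X+\lambda\Omega)^{-1}X^\top$ and $e(\lambda)=y-H_\lambda y$. We consider four criteria:
$$\mathbf{CV}(\lambda)=\sum_i\frac{e_i(\lambda)^2}{(1-H_{\lambda,ii})^2},\qquad \mathbf{ACV}^{\rm IJ}(\lambda)=\sum_i e_i(\lambda)^2(1+H_{\lambda,ii})^2,$$
$$\mathbf{GCV}(\lambda)=\frac{\|e(\lambda)\|^2}{(1-\operatorname{tr}H_\lambda/n)^2},\qquad \mathbf C_L(\lambda)=\|e(\lambda)\|^2+2\sigma^2\operatorname{tr}H_\lambda .$$
The first is exact leave-one-out CV. Because the objective is quadratic, it equals both the Newton and the proximal Newton approximations studied by Wilson et al. (2020). The second is the infinitesimal jackknife approximation. The last is due to Mallows (1973) and is the only one that uses $\sigma$.

Let $\hat\lambda$ be any measurable global minimizer of the chosen criterion over $[0,\infty]$. Its *excess risk* over least squares is
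$$\mathcal E(\beta)=\sigma^{-2}\,\mathbb E\big[\|\Xi^{1/2}(\hat\beta(\hat\lambda)-\beta)\|^2-\|\Xi^{1/2}(\hat\beta(0)-\beta)\|^2\big].$$
The choice $\Xi=X^\top X$ gives the in-sample prediction risk, for which least squares has risk $d$. The choice $\Xi=n\Sigma$ gives the risk on test covariates with second moment $\Sigma$. The criterion *dominates* least squares if $\mathcal E(\beta)<0$ for all $\beta$. Least squares is minimax with constant risk, so the tuned estimator fails to be minimax whenever $\sup_\beta\mathcal E>0$.

Diagonalize $(X^\top X)^{-1/2}\Omega(X^\top X)^{-1/2}=O\operatorname{diag}(a)O^\top$ with $a_1\ge\dots\ge a_d>0$. Put $U=X(X^\top X)^{-1/2}O$ and $\theta=U^\top X\beta/\sigma$. The *effective rank* and the *signal strength* are
$$T=\sum_j a_j/a_1\in[1,d],\qquad Q=\sum_j(a_j/a_1)^2\theta_j^2\le\|X\beta\|^2/\sigma^2 .$$
For ordinary ridge regression, $T=\operatorname{tr}((X^\top X)^{-1})/\|(X^\top X)^{-1}\|\ge d/\kappa$, where $\kappa$ is the condition number of $X^\top X$.

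## 3 Model Selection

### 3.1 The Dominance Threshold

Our main result, proved in App. D, places no condition on the design.

**Theorem 1 (GCV dominance threshold).** *Let $n\ge2d$, $\Xi=X^\top X$ and $\Gamma=\sqrt d+d^2/n$. For GCV, $\sup_\beta\mathcal E(\beta)\le C\Gamma$. Moreover:*

1. *If $T^2\ge Cd\,\Gamma$, then $\mathcal E(\beta)\le-\dfrac{T^2}{8(Q+T)}<0$ for every $\beta$.*
2. *If $T^2\le cd\,\Gamma$, then $\sup_\beta\mathcal E(\beta)\ge c\Gamma$.*

Since $T\le d$, the first case requires $d$ and $n/d$ to exceed absolute constants. For $n\ge d^{3/2}$, the threshold is $T\asymp d^{3/4}$. Ordinary ridge regression then dominates least squares whenever $\kappa\le cd^{1/4}$, and for large $d$ it can fail to do so once $\kappa\ge Cd^{1/4}$.

The exponent has a short heuristic explanation. Put all of the signal in the first coordinate, with $\theta_1^2\approx d$. The risk curve then has one minimum near $\lambda=0$ and another near $\lambda=\infty$, both with risk close to $d$. The first gains about $T^2/d$ over least squares. The criterion compares the two minima with noise of order $\sqrt d$, so choosing between them costs about $\sqrt d$. The gain covers the cost when $T\gtrsim d^{3/4}$.

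When all $a_j$ are equal, $\mathbf C_L$ yields a positive-part James–Stein estimator, and dominance is known; see Tibshirani and Rosset (2019). For general designs, minimax ridge estimators have been built from specially designed rules (Strawderman, 1978; Casella, 1980; Maruyama and Strawderman, 2005). Those results do not apply to the minimizer of a CV criterion.

The guarantees of Li (1986), Kneip (1994) and Patil et al. (2021) compare tuned ridge regression with the best $\lambda$. Kneip's inequality gives the analogue of our bound $\sup_\beta\mathcal E\le C\Gamma$ for $\mathbf C_L$. Such comparisons cannot establish dominance, because the gain of the best $\lambda$ vanishes as $\|\beta\|\to\infty$ while their remainders do not. Recent analyses of approximate CV (Bellec, 2026; Lin et al., 2026) bound its distance from exact CV at a fixed penalty, which is a different question.

### 3.2 Leave-one-out CV and its Approximations

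The positive half of Thm. 1 extends to all four criteria and to out-of-sample risk.

**Theorem 2 (CV and ACV excess risk).** *If Assump. 1 below holds and $T^2\ge C\,(d^{3/2}+(h+\delta)d^2)$, then, for every $\beta$,*
$$\mathcal E(\beta)\le-\frac{T^2}{8(Q+T)}+C\eta^2 .$$

This result, proved in App. B, uses the following quantities.

**Assumption 1 (Leverage and loss).** We have $h\le1/2$ and $\delta\le1/2$, where $\delta=\|(X^\top X)^{-1/2}\Xi(X^\top X)^{-1/2}-I\|$ and

- $h=\max_iH_{0,ii}$ and $\eta=h-\min_iH_{0,ii}$ for $\mathbf{CV}$ and $\mathbf{ACV}^{\rm IJ}$;
- $h=d/n$ and $\eta=0$ for $\mathbf{GCV}$;
- $h=\eta=0$ for $\mathbf C_L$.

Under the conditions of Thm. 2, exact CV dominates least squares if the leverages are equal. In general, it improves on least squares whenever $\|X\beta\|^2/\sigma^2\le cT^2/\eta^2$.

For i.i.d. Gaussian rows and $\Xi=n\Sigma$, with high probability $h\lesssim(d+\log n)/n$ and $\delta\lesssim\sqrt{d/n}$. Thms. 2 and 3 therefore identify the threshold for out-of-sample risk, conditional on $X$, when $n\gg d^2$. For smaller $n$, we obtain only a sufficient condition for that risk.

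The $\mathbf C_L$ case is also relevant beyond squared loss. Adusumilli, Kasy and Wilson (2026) obtain a normal means problem, tuned by this unbiased risk estimate, as the large-sample limit of CV-tuned regularized empirical risk minimization. Our proofs do not use their result.

### 3.3 Failure Modes

The first failure mode is multimodality. Define
$$\rho_*=\sqrt6\,\max_{x\ge0}\big\{x\Phi(-x)+\phi(x)/3\big\}\approx0.6753,\qquad\sqrt{\rho_*}\approx0.8217 .$$
The maximum is attained at $x_*\approx0.6125$.

**Theorem 3 (Sharp cost of multimodality).** *Use any of the four criteria. Suppose that $d\to\infty$, $(h+\delta)\sqrt d\to0$ and $T/d^{3/4}\to\tau\in[0,\infty)$.*

1. *For every such sequence of designs, $\liminf d^{-1/2}\sup_\beta\mathcal E(\beta)\ge\rho_*-\tau^2$.*
2. *If $a_2=\dots=a_d$ and $\tau^2>\rho_*$, then for all large $d$ we have $\mathcal E(\beta)<0$ for every $\beta$ with $C\eta^2Q\le T^2$. For $\mathbf{GCV}$ and $\mathbf C_L$, this is every $\beta$.*

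The proof is in App. C. Thus, in this regime, $T\ge(\sqrt{\rho_*}-o(1))d^{3/4}$ is necessary for dominance, and the constant cannot be increased. If $\Omega=I$ and $X^\top X$ has one eigenvalue below a flat spectrum, the transition occurs at $\kappa\approx1.217\,d^{1/4}$.

Stephenson et al. (2021) studied when the ridge CV curve is quasiconvex, as a question about optimization. Thm. 3 shows that multimodality has a statistical cost even when the global minimum is found. The tuned estimator behaves like a preliminary-test estimator (Sclove et al., 1972).

The effect on the coefficients is larger. In the proof, with limiting probability $\Phi(-x_*)>1/4$, the criterion shrinks away essentially the entire signal. For $\Omega=I$, the error $\mathbb E\|\hat\beta(\hat\lambda)-\beta\|^2$ is then eventually at least $d/(4T)$ times that of least squares.

The second failure mode, proved in App. E, shows that the leverage term in Thm. 2 cannot be dropped.

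**Proposition 4 (Unequal leverages).** *Suppose Assump. 1 holds and $\operatorname{diag}((1-H_{0,ii})^{-2})$ does not map the column space of $X$ into itself. Then exact CV satisfies $\lim_{k\to\infty}\mathcal E(k\beta_0)>0$ for some $\beta_0$.*

For a design with an intercept, the hypothesis holds unless the vector $((1-H_{0,ii})^{-2})_i$ lies in the column space of $X$. So GCV can be minimax when the exact CV that it approximates is not.

## 4 Guarded GCV

Thm. 3 suggests accepting a distant minimum only when its advantage exceeds the noise. Let $\hat\lambda_1$ minimize GCV over $[0,1/a_1]$, let $\hat\lambda$ minimize it globally, and put
$$\hat\sigma^2=\|e(0)\|^2/(n-d),\qquad\Gamma'=\sqrt{d\log d}+d^2/n .$$
For a sufficiently large absolute constant $C_{\rm g}$, *guarded GCV* selects
$$\hat\lambda_{\rm g}=\begin{cases}\hat\lambda&\text{if }\mathbf{GCV}(\hat\lambda)<\mathbf{GCV}(\hat\lambda_1)-C_{\rm g}\hat\sigma^2\Gamma',\\ \hat\lambda_1&\text{otherwise.}\end{cases}$$
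This resembles the one-standard-error rule (Breiman et al., 1984), except that near-ties are resolved toward less regularization.

**Theorem 5 (Guarded GCV excess risk).** *Let $\Xi=X^\top X$, $n\ge Cd$ and $T\ge C$. Let $\mathcal E_{\rm g}$ be the excess risk of $\hat\lambda_{\rm g}$, and $\mathcal E_\lambda$ that of a fixed $\lambda$. Then, for every $\beta$,*
$$\mathcal E_{\rm g}(\beta)\le-\frac{T^2}{16(Q+T)}\qquad\text{and}\qquad\mathcal E_{\rm g}(\beta)\le\min_{\lambda\in[0,\infty]}\mathcal E_\lambda(\beta)+C\Gamma' .$$

The proof is in App. F. The $d^{3/4}$ threshold therefore comes from taking the global minimum of the criterion, and is not a limitation of the ridge path.

## A Criterion–loss Comparison

Set $\sigma=1$ and rescale $\lambda$ so that $a_1=1$. Products of vectors are taken coordinatewise. Write $z=U^\top y=\theta+g$ and $r=(I-UU^\top)y$. Then $g\sim N(0,I_d)$ is independent of $r$. As functions of $\lambda$, define
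$$c_j=\frac1{1+\lambda a_j},\quad b_j=1-c_j,\quad t=b_1,\quad u=bz,\quad N=\sum_jb_j,\quad S=\|u\|^2,\quad B=\|b\theta\|^2 .$$
We have $ta_j\le b_j\le\lambda a_j$ and $e=r+Uu$. The loss minus that of least squares is
$$D=u^\top M(u-2g)$$
for a symmetric $M$ with $\|M-I\|=\delta$. Thus $\mathcal E=\mathbb ED(\hat\lambda)$.

Let $K(\lambda)$ be the criterion minus its value at $0$, so that $K(\hat\lambda)\le0$. Put
$$L=S-2N,\qquad F=\mathbb EL=B-\sum_j(1-c_j^2),\qquad Z=\sum_jb_j(z_jg_j-1).$$
Then $K=L$ for $\mathbf C_L$, and $D=L-2Z$ when $\delta=0$. Also,
$$\begin{aligned}L-F&=2\sum_jb_j^2\theta_jg_j+\sum_jb_j^2(g_j^2-1),\\ L-2Z-F&=-2\sum_jb_jc_j\theta_jg_j-\sum_j(1-c_j^2)(g_j^2-1).\end{aligned}\tag{1}$$

The other three criteria have the form $e^\top We$, where $W=W_\lambda=\operatorname{diag}(\psi(p_i))$ and $p_i=\sum_jw_{ij}c_j$. Here $\psi(p)$ is $(1-p)^{-2}$ or $(1+p)^2$, and $w_{ij}$ is $U_{ij}^2$ or, for GCV, $1/n$. In all cases $\sum_iw_{ij}=1$, $0\le p_i\le h$, and
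$$K=(Uu)^\top W(Uu)+2r^\top WUu-r^\top(W_0-W)r.\tag{2}$$
Let $s_j=\sum_iw_{ij}r_i^2$, so that $1-h\le\mathbb Es_j\le1$. For $\mathbf C_L$, take $W=I$ and $s_j=1$, and replace $r^\top(W_0-W)r$ by $2N$ throughout.

To prepare for Thm. 5, in Apps. A and B we minimize over $[0,\bar\lambda]$ in one of two settings:

- $\bar\lambda=\infty$, with any criterion;
- $\bar\lambda=1$, with GCV and $\delta=0$.

Define
$$\bar b=b(\bar\lambda),\qquad\nu=N(\bar\lambda),\qquad Y=\sum_j\bar b_j(g_j^2+s_j).$$
Then $a_j\le2\bar b_j$. We have $\nu=d$ in the first setting and $T/2\le\nu\le T$ in the second. The variable $Y$ is a Gaussian quadratic form with eigenvalues in $[0,1]$, plus a constant in the case of $\mathbf C_L$. Its mean is at most $2\nu$. Hence
$$\mathbb Ee^{Y/4}\le e^\nu,\qquad\|Y\|_{L^4}\le C\nu.\tag{3}$$

We use summation by parts, as is standard for ordered smoothers (Li, 1986; Kneip, 1994). If $\lambda\le\lambda'$ and $f\in\{b,b^2\}$, the ratios $f_j(\lambda)/b_j(\lambda')$ lie in $[0,1]$ and are nonincreasing in $j$. So, for any real numbers $\xi_j$,
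$$\Big|\sum_jf_j(\lambda)\xi_j\Big|\le\max_k\Big|\sum_{j\le k}b_j(\lambda')\xi_j\Big|.\tag{4}$$

**Lemma 6 (Criterion–loss comparison).** *Under Assump. 1, the following hold on $[0,\bar\lambda]$.*

(a) *For every $(g,r)$, $K(\lambda)\le0$ implies $S(\lambda)+B(\lambda)\le CY$.*

(b) *$|K-L|+|D-L+2Z|\le C(h+\delta)S+R$, where $R$ does not depend on $\lambda$ and $\|R\|_{L^2}\le C((h+\delta)\nu+\sqrt{h\nu})$.*

(c) *Any random $\tilde\lambda$ with $K(\tilde\lambda)\le0$ satisfies $\|Z(\tilde\lambda)\|_{L^2}+\|(L-F)(\tilde\lambda)\|_{L^2}\le C\sqrt\nu$.*

**Proof.** The first term of (2) lies in $[S,(1+Ch)S]$. Since $\psi'=2+O(h)$ on $[0,h]$,
$$r^\top(W_0-W)r=(2+O(h))\sum_jb_js_j .$$
The middle term is at most $2V\sqrt S$ in absolute value, where $V=\sup_\lambda\|U^\top Wr\|$. For GCV and $\mathbf C_L$, $V=0$. Otherwise $\bar\lambda=\infty$, and $U^\top r=0$ gives
$$V^2\le C\sum_ip_i(0)^2r_i^2\le ChY.$$
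Thus $K\ge S-C\sqrt{YS}-CY$. Together with $B\le2S+2Y$, this proves (a).

For (b), we need the sharper bound $\|V\|_{L^4}\le Ch\sqrt\nu$. Write $\psi(p_i)-1=2p_i+O(p_i^2)$. The remainder contributes at most $Ch^{3/2}\sqrt Y$ to $V$. Because $c_j$ is nondecreasing in $j$, the vector $p$ is a convex combination of $0$ and the $d$ vectors $p^{(k)}=\sum_{j\ge k}w_{\cdot j}$. Each $\|U^\top\operatorname{diag}(p^{(k)})r\|$ is $h$-Lipschitz in the noise and has second moment at most $h^2d$. Gaussian concentration and a union bound give the claim. We then use $2V\sqrt S\le hS+V^2/h$.

Next,
$$\Big\|\sup_\lambda\Big|\sum_jb_j(s_j-\mathbb Es_j)\Big|\Big\|_{L^2}\le C\sqrt{h\nu}.$$
For GCV, the left side is at most $\nu\sqrt{2/n}$. For the leave-one-out weights, the sum of $s_j-\mathbb Es_j$ over an interval $I$ is a centered Gaussian quadratic form with squared Frobenius norm at most $h|I|$. Its fourth moment is therefore at most $Ch^2|I|^2$. By Móricz (1976), this bound on all intervals implies that the maximal partial sum has fourth moment at most $Ch^2d^2$. Now apply (4).

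These estimates and $|\mathbb Es_j-1|\le h$ control $K-L$. Finally, $|D-L+2Z|\le\delta(2S+\|g\|^2)$, and $\|g\|^2\le Y$ whenever $\delta>0$. This proves (b).

For (c), let $f\in\{b,b^2\}$. By (4) and Doob's inequality, $\sup_\lambda|\sum_jf_j(g_j^2-1)|$ has $L^2$ norm at most $C\sqrt\nu$. Since $B$ is nondecreasing, the same argument gives
$$\Big\|\sup_{B(\lambda)\le2^k\nu}\Big|\sum_jf_j\theta_jg_j\Big|\Big\|_{L^4}\le C\sqrt{2^k\nu}\qquad(k\ge0).$$
Summing over dyadic ranges shows that $\sup_\lambda|\sum_jf_j\theta_jg_j|/(B+\nu)$ has $L^4$ norm at most $C/\sqrt\nu$. Part (a), (3) and Hölder's inequality complete the proof. ∎

Let $\lambda^*$ minimize $F$. Then $F(\lambda^*)\le0$, so $\mathbb ES(\lambda^*)\le2\nu$. From $K(\hat\lambda)\le K(\lambda^*)$ and Lemma 6,
$$\begin{aligned}\mathcal E&\le\min F-2\,\mathbb EZ(\hat\lambda)+C\big((h+\delta)\nu+\sqrt{h\nu}\big)\\&\le\min F+C\big(\sqrt\nu+(h+\delta)\nu\big).\end{aligned}\tag{5}$$
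Also, $F(\lambda)\le\lambda^2(Q+T)-2\lambda T/(1+\lambda)$. Taking $\lambda=T/(4(Q+T))$ gives
$$\min F\le-\frac{T^2}{4(Q+T)}.\tag{6}$$

## B Proof of Thm. 2: CV and ACV excess risk

For large $Q$, the remainder in (5) exceeds the gain (6). The next lemma controls the errors relative to that gain.

**Lemma 7 (Strong signals).** *There are absolute constants $A,c_0>0$ such that, if $h+\delta\le c_0$, $T\ge1/c_0$ and $Q\ge A\nu$, then*
$$\mathcal E\le-\frac{T^2}{2Q}+C\eta^2\qquad\text{and}\qquad\mathbb P(\hat\lambda>1)\le e^{-cQ}.$$

**Proof.** Fix a small $\varepsilon>0$. The constants $C$ below do not depend on it. Take $A=8/\varepsilon$, assume $h+\delta\le\sqrt\varepsilon$, and let $T$ be sufficiently large in terms of $\varepsilon$. Then $T/Q\le\varepsilon$. By (3), the event $E=\{Y\le\varepsilon Q\}$ has $\mathbb P(E^c)\le e^{-\varepsilon Q/8}$. Put $\gamma=T/\sqrt Q$.

*Step 1: curvature.* On $E$, we have $\|az\|^2=Q(1+O(\sqrt\varepsilon))$. Since $S\ge t^2\|az\|^2$, Lemma 6(a) places $\hat\lambda$ strictly to the left of the right endpoint of $J=[0,C_1\sqrt\varepsilon]\subset[0,1]$, for an absolute $C_1$. This proves the probability bound.

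Primes denote derivatives in $\lambda$. On $E$ and $J$, the formulas $u'=ac^2z$ and $u''=-2a^2c^3z$ give
$$\|u\|\le C\sqrt{\varepsilon Q},\qquad\|u'\|^2=Q(1+O(\sqrt\varepsilon)),\qquad\|u''\|\le C\sqrt Q .$$
Let $\alpha_i=\sum_jw_{ij}a_j\le h$. Then $|W'_{ii}|+|W''_{ii}|\le C\alpha_i$, and
$$\hat T:=\sum_ja_js_j=\sum_i\alpha_ir_i^2\le2Y.$$
Hence $\|U^\top We\|+\|W'e\|\le C\sqrt{\varepsilon Q}$ and $|e^\top W''e|\le C\varepsilon Q$. It follows that
$$\begin{aligned}K''&=2(Uu')^\top WUu'+2(Uu'')^\top We+4(Uu')^\top W'e+e^\top W''e\\&=2Q(1+O(\sqrt\varepsilon)).\end{aligned}\tag{7}$$
For $\mathbf C_L$, the same conclusion follows from $|N''|\le2T$. Moreover,
$$K'(0)=2\langle\zeta,az\rangle-2(1+O(h))\hat T,\qquad\zeta=U^\top W_0r .$$
Subtracting a multiple of $I$ from $W_0$ leaves $\zeta$ unchanged. So $\zeta$ is centered Gaussian with covariance at most $C\eta^2I$.

*Step 2: a tuning parameter independent of $g$.* Let $K_0$ be $K$ with $g$ replaced by $0$. On $E_0=\{\sum_j\bar b_js_j\le\varepsilon Q\}\supset E$, let $\lambda_0$ minimize $K_0$. Off $E_0$, put $\lambda_0=0$. Then $\ell=\sqrt Q\,\lambda_0$ depends only on $r$. Step 1 applies to $K_0$ on $E_0$, where it gives
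$$\ell=(1+O(\sqrt\varepsilon))\,Q^{-1/2}\big((1+O(h))\hat T-\langle\zeta,a\theta\rangle\big)_+ .$$
We have $\|\hat T-T\|_{L^2}\le hT+\sqrt{2hT}\le C\sqrt\varepsilon\,T$ and $\mathbb P(E_0^c)\le\varepsilon$. Therefore
$$\|\ell-\gamma\|_{L^2}\le C(\sqrt\varepsilon\,\gamma+\eta).\tag{8}$$
By independence of $g$ and $r$,
$$\begin{aligned}\mathbb E[D(\lambda_0)\mid r]&\le(1+\delta)\lambda_0^2(Q+T)-\frac{2(1-\delta)\lambda_0T}{1+\lambda_0}\\&\le(\ell-\gamma)^2-\gamma^2+C\sqrt\varepsilon(\ell^2+\gamma^2).\end{aligned}$$
With (8), this gives
$$\mathbb ED(\lambda_0)\le-(1-C\sqrt\varepsilon)\gamma^2+C\eta^2.\tag{9}$$

*Step 3: optimizer comparison.* We argue as in Lemma 1 of Wilson et al. (2020). On $E$, (7) and the optimality conditions on $J$ give
$$Q|\hat\lambda-\lambda_0|\le|(K-K_0)'(\lambda_0)|.$$
Here
$$K-K_0=2\big(r+U(b\theta)\big)^\top WU(bg)+\big(U(bg)\big)^\top WU(bg).$$
Use $b'\le a$, $b\le\lambda a$ and $\|(W-W_0)r\|\le C\lambda\hat T^{1/2}$. On $E_0$, the derivative of the first term at $\lambda_0$ is a linear form in $g$. Its coefficient vector depends only on $r$ and has norm at most $C(\ell+\|a\zeta\|)$. The derivative of the second term is at most $C\lambda_0\|ag\|^2$ in absolute value.

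Given $r$, the $L^2$ norm of $(K-K_0)'(\lambda_0)$ is thus at most $C(\ell(1+\gamma)+\|a\zeta\|)$. Let $x=\sqrt Q\,|\hat\lambda-\lambda_0|\mathbf 1_E$. Using (8), $\mathbb E\|a\zeta\|^2\le C\eta^2T$ and $1+\gamma\le2\sqrt T$, we get
$$\|x\|_{L^2}\le C(\gamma+\eta)\sqrt{T/Q}=C(\gamma+\eta)\gamma/\sqrt T.\tag{10}$$

*Step 4: comparison of losses.* We have $D'=2u'^\top M(u-g)$. Given $r$, the $L^2$ norm of $D'(\lambda_0)$ is at most $C(\lambda_0Q+\sqrt Q+T)$. Hence $\|D'(\lambda_0)\|_{L^2}\le C\sqrt Q(1+\gamma+\eta)$.

On $E$ and $J$, we also have $|D''|\le CQ$, because $|u''^\top Mg|\le2\|az\|(\|ag\|+\delta\|g\|)$. Taylor's theorem, Cauchy–Schwarz and both forms of (10) give
$$\mathbb E\big[|D(\hat\lambda)-D(\lambda_0)|\mathbf 1_E\big]\le C(1+\gamma+\eta)\|x\|_{L^2}+C\|x\|_{L^2}^2\le C\sqrt\varepsilon(\gamma^2+\eta^2).$$

Finally, $\|D(\hat\lambda)\|_{L^2}\le C\nu$ by Lemma 6, and $\|D(\lambda_0)\|_{L^2}\le CQ$ by independence. So $E^c$ contributes at most $CQe^{-\varepsilon Q/16}$. This is at most $\sqrt\varepsilon\,\gamma^2$, since $Q\ge T$ and $T$ is large. Combine these bounds with (9) and fix $\varepsilon$ small. ∎

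To prove Thm. 2, suppose that
$$T^2\ge C_0\big(\nu^{3/2}+(h+\delta)\nu^2\big)\tag{11}$$
for a large absolute $C_0$. Since $1\le T\le2\nu$, this forces $h+\delta\le c_0$ and $T\ge1/c_0$. If $Q\ge A\nu$, apply Lemma 7. If $Q<A\nu$, then
$$\frac{T^2}{Q+T}\ge\frac{C_0}{A+2}\big(\sqrt\nu+(h+\delta)\nu\big),$$
and (5) and (6) give $\mathcal E\le-T^2/(8(Q+T))$. Thus (11) implies the stated bound in both settings. Thm. 2 is the case $\nu=d$. ∎

## C Proof of Thm. 3: Sharp cost of multimodality

Take $\bar\lambda=\infty$. If $(\xi,\xi')$ is centered Gaussian with $\operatorname{Var}\xi=\varsigma^2$ and $\operatorname{Cov}(\xi,\xi')=-\chi$, then conditioning on $\xi$ gives
$$\mathbb E\big[(\Delta+\xi')\mathbf 1\{\Delta+\xi<0\}\big]=\Delta\,\Phi(-\Delta/\varsigma)+(\chi/\varsigma)\,\phi(\Delta/\varsigma).\tag{12}$$

### C.1 The lower bound

Take $\theta=(\theta_1,0,\dots,0)$ with $\theta_1^2=d+k\sqrt d$, for a constant $k$ chosen below. Then
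$$F=G+k\sqrt d\,t^2,\qquad G=dt^2-\sum_j(1-c_j^2).$$

*The two modes.* Put $\bar a=T/d\to0$. By Jensen's inequality,
$$G/d\ge t^2-1+(1+\lambda\bar a)^{-2}.\tag{13}$$
The right side is at least

- $\lambda^2/4-2\lambda\bar a$ for $\lambda\le1$;
- $1/4-16\bar a$ for $1\le\lambda\le8$;
- $-2/\lambda+\frac14\min\{1,(\lambda\bar a)^{-2}\}$ for $\lambda\ge8$.

Hence, when $\bar a\le1/64$,
$$G\ge-4T^2/d\quad\text{on }[0,\infty].\tag{14}$$

Define
$$\Lambda_0=\{\lambda\le1:G\le d^{3/4}\}\ni0,\qquad\Lambda_\infty=\{\lambda>1:G\le d^{3/4}\}\ni\infty .$$
By (13), no sequence of points from these sets converges in $(0,\infty)$. So $\sup\Lambda_0\to0$ and $\inf\Lambda_\infty\to\infty$. Uniformly on $\Lambda_\infty$, we then have $\sum_jc_j^2=G+d(1-t^2)=o(d)$. Uniformly on $\Lambda_0$, we have $G\ge(1-o(1))d\lambda^2-2\lambda T$. Every subsequence therefore has a further subsequence along which
$$d^{-1/2}\inf_{\Lambda_0}G\to m_0\in[-\tau^2,0],\qquad d^{-1/2}\inf_{\Lambda_\infty}G\to m_\infty\in[-4\tau^2,0].$$
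These limits do not depend on $k$. Put $\Delta=k+m_\infty-m_0$.

*The fluctuations.* Since $S\le\|z\|^2$, Lemma 6(b) shows that $K-L$ and $D-L+2Z$ are uniformly $o(\sqrt d)$ in $L^2$. By (4) and Doob's inequality, both processes in (1) are uniformly $O(\sqrt d)$ in $L^2$. Hence $\hat\lambda\in\Lambda_0\cup\Lambda_\infty$ with probability tending to one. On $\Lambda_0$, both processes are uniformly $o_P(\sqrt d)$, by (4) with $\lambda'=\sup\Lambda_0$.

On $\Lambda_\infty$, let $f$ be $1-b^2$ or $c^2$. These weights lie in $[0,1]$, are nondecreasing in $j$, and have sum $o(d)$. For fixed $\epsilon>0$, they are therefore uniformly $o(1)$ for $j\le(1-\epsilon)d$. Summation by parts gives
$$\Big|\sum_jf_j(g_j^2-1)\Big|\le o(1)\max_l\Big|\sum_{j\ge l}(g_j^2-1)\Big|+\max_{l>(1-\epsilon)d}\Big|\sum_{j\ge l}(g_j^2-1)\Big|.$$
By Doob's inequality, and since $\epsilon$ is arbitrary, this is $o_P(\sqrt d)$. So, uniformly on $\Lambda_\infty$,
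$$\begin{aligned}L-F&=2\theta_1g_1+(\|g\|^2-d)+o_P(\sqrt d),\\ D-F&=-(\|g\|^2-d)+o_P(\sqrt d).\end{aligned}$$
After division by $\sqrt d$, these converge jointly to a centered Gaussian pair $(\xi,\xi')$ with $\varsigma^2=6$ and $\chi=2$.

*The selected mode.* Within either set, the fluctuations are constant in $\lambda$ up to $o_P(\sqrt d)$. Thus $\hat\lambda$ minimizes $F$ within its own set up to $o_P(\sqrt d)$, and
$$D(\hat\lambda)/\sqrt d\ \Rightarrow\ m_0+(\Delta+\xi')\mathbf 1\{\Delta+\xi<0\}.\tag{15}$$
The negative part of the left side is bounded in $L^2$, by (14) and the fluctuation bounds. Choose $k$ so that $\Delta=\sqrt6\,x_*$. Fatou's lemma and (12) give
$$\liminf\mathcal E/\sqrt d\ge m_0+\rho_*\ge\rho_*-\tau^2.\qquad∎$$

### C.2 Sharpness

By Lemma 7, it suffices to show that $\limsup d^{-1/2}\sup_{Q\le Ad}\mathcal E<0$. Suppose instead that, along a subsequence, there are signals with $Q\le Ad$ and $\liminf\mathcal E/\sqrt d\ge0$. Then (5) gives $\min F\ge-C\sqrt d$. By (6), $Q/d$ is bounded away from zero.

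Lemma 6 now shows that $D(\hat\lambda)/\sqrt d$ is bounded in $L^2$. It also shows that $\hat\lambda\in\Lambda:=\{F\le d^{3/4}\}$ with probability tending to one.

Put $q=\theta_1^2/d$, $v=\sum_{j\ge2}\theta_j^2/d$ and $b_*=1/(1+v)$. Since $b_2=\dots=b_d$,
$$F/d=qt^2+(b_2-b_*)^2/b_*-b_*+O(1/d).\tag{16}$$
Pass to a subsequence with $q\to q_\infty$ and $b_*\to\omega\in[0,1]$.

*Case $\omega=0$.* By (16), $b_2\to0$ uniformly on $\Lambda$. So $N=o(d)$ and $B\le F+2N\le o(d)$ there. By (4), $Z(\hat\lambda)=o_P(\sqrt d)$, and Lemma 6(c) gives $\mathbb EZ(\hat\lambda)=o(\sqrt d)$. The first line of (5), with (6), yields $\limsup\mathcal E/\sqrt d<0$. This is a contradiction.

*Case $\omega>0$.* Now $v$ is bounded and $a_2\to0$, so $Q/d\to q_\infty>0$. At the $\lambda$ for which $b_2=b_*$, we have $t\to1$. Thus $\min F\ge-C\sqrt d$ forces $q_\infty\ge\omega$.

Split $\Lambda$ at $\lambda=1$ into $\Lambda_0$ and $\Lambda_\infty$. By (16), $\sup\Lambda_0\to0$ and $\inf\Lambda_\infty\to\infty$. On $\Lambda_0$, the processes in (1) are $o_P(\sqrt d)$. As $\lambda\to0$,
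$$F=(1+o(1))\lambda^2Q-(2+o(1))\lambda T,$$
so $d^{-1/2}\inf_{\Lambda_0}F\to-\tau^2/q_\infty$. If $\Lambda_\infty$ is empty infinitely often, then $\mathcal E/\sqrt d$ has this negative limit along a subsequence, a contradiction.

Otherwise, (16) forces $q_\infty=\omega$, and $b_2\to\omega$ uniformly on $\Lambda_\infty$. On that set, the two processes in (1) are constant in $\lambda$ up to $o_P(\sqrt d)$. Since $v\to(1-\omega)/\omega$, their normalized Gaussian limit has
$$\varsigma^2=4\omega+4\omega^3(1-\omega)+2\omega^4,\qquad\chi=2\omega^2\big(1+(1-\omega)^2\big).$$

Along a further subsequence, $d^{-1/2}(\inf_{\Lambda_\infty}F-\inf_{\Lambda_0}F)\to\Delta\in(-\infty,\infty]$. Then (15) holds with $m_0=-\tau^2/\omega$, where the last term is zero if $\Delta=\infty$. Since $6\omega^4\le\varsigma^2\le6$,
$$\omega\varsigma\le\sqrt6,\qquad\frac{\omega\chi}\varsigma\le\frac{2\omega(1+(1-\omega)^2)}{\sqrt6}\le\frac{\sqrt6}3 .$$
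So (12) is at most $\rho_*/\omega$ for every $\Delta$. By uniform integrability,
$$\lim\mathcal E/\sqrt d\le(\rho_*-\tau^2)/\omega<0,$$
which is again a contradiction. ∎

## D Proof of Thm. 1: GCV dominance threshold

The bound $\sup_\beta\mathcal E\le C\Gamma$ follows from (5), and part 1 is Thm. 2 with $h=d/n$ and $\eta=\delta=0$.

If part 2 were false, there would be a sequence of problems with $T^2/(d\Gamma)\to0$ and $\limsup\Gamma^{-1}\sup_\beta\mathcal E\le0$. Since $T\ge1$ and $\Gamma\le2d$, this forces $d\to\infty$ and $T/d\to0$. Pass to a subsequence with $d^{3/2}/n\to\varrho\in[0,\infty]$.

Put $m=n-d$ and $\hat s=\|r\|^2/m$. GCV has the same minimizers as
$$\tilde K=\|r\|^2\Big(\frac{\mathbf{GCV}(\lambda)}{\mathbf{GCV}(0)}-1\Big)=\frac{S-2\hat sN-\hat sN^2/m}{(1+N/m)^2}=\frac{L-N^2/m+O_P(d/\sqrt m)}{(1+N/m)^2},\tag{17}$$
where the error is uniform in $\lambda$.

*Case $\varrho<\infty$.* Here $T/d^{3/4}\to0$ and $d/m\to0$. Use the signal of App. C.1. The numerator of (17) is bounded below by $-O_P(\sqrt d)$, and the denominator tends uniformly to one. So $\hat\lambda$ minimizes $L-N^2/m$ up to $o_P(\sqrt d)$.

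The quantity $N^2/(m\sqrt d)$ tends to $0$ on $\Lambda_0$ and to $\varrho$ on $\Lambda_\infty$. Also, $D=L-2Z$ exactly. Thus (15) holds with $m_0=0$ and with the indicator $\mathbf 1\{\Delta-\varrho+\xi<0\}$. Choosing $\Delta=\varrho+\sqrt6\,x_*$ gives
$$\liminf\mathcal E/\sqrt d\ge\rho_*+\varrho\,\Phi(-x_*).$$
Since $\Gamma/\sqrt d\to1+\varrho$, this is a contradiction.

*Case $\varrho=\infty$.* Now $\sqrt d$ and $T^2/d$ are both $o(d^2/m)$. Take $\theta=(\theta_1,0,\dots,0)$ with $\theta_1^2=d+d^2/(2m)$. By (14),
$$F\ge t^2\frac{d^2}{2m}-o(d^2/m),\qquad F(\infty)=\frac{d^2}{2m}.$$
Both processes in (1) are still uniformly $O(\sqrt d)$ in $L^2$. The denominator of (17) lies in $[1,4]$. So, with probability tending to one,
$$\tilde K(\hat\lambda)\le\tilde K(\infty)\le-d^2/(9m).$$
This forces $N(\hat\lambda)^2\ge d^2/10$. Since $N\le\lambda T$ and $T/d\to0$, we get $t(\hat\lambda)\to1$ in probability. Hence
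$$\mathcal E\ge\mathbb EF(\hat\lambda)-C\sqrt d\ge(1-o(1))\frac{d^2}{2m}\ge\Big(\frac12-o(1)\Big)\Gamma,$$
a contradiction. ∎

## E Proof of Prop. 4

By hypothesis, some unit vector $v$ has $(I-UU^\top)W_0Uv\ne0$. Then $\langle\zeta,v\rangle=r^\top W_0Uv$ is a nondegenerate centered Gaussian. Choose the ray of signals with $a\theta=\sqrt Q\,v$, fix $(g,r)$, and let $Q\to\infty$.

By Lemma 6(a) and $S\ge t^2\|az\|^2$, the quantity $\sqrt Q\,\hat\lambda$ stays bounded. Locally uniformly in $x\ge0$, we have $u(x/\sqrt Q)\to xv$ and, by (2),
$$K(x/\sqrt Q)\to x^2\,v^\top U^\top W_0Uv+2x\langle\zeta,v\rangle .$$
Hence
$$\sqrt Q\,\hat\lambda\to x_0=\frac{(-\langle\zeta,v\rangle)_+}{v^\top U^\top W_0Uv},\qquad D(\hat\lambda)\to x_0^2\,v^\top Mv-2x_0\,v^\top Mg .$$
Lemma 6(a) gives $|D(\hat\lambda)|\le CY$, and $Y$ does not depend on $Q$. Since $x_0$ is independent of $g$, dominated convergence yields $\mathcal E\to v^\top Mv\;\mathbb Ex_0^2>0$. ∎

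## F Proof of Thm. 5: Guarded GCV excess risk

For $\bar\lambda=1$, we have $\nu\le T$. So (11) holds when $T$ and $n/d$ are large, and App. B gives
$$\mathbb ED(\hat\lambda_1)\le-\frac{T^2}{8(Q+T)}.\tag{18}$$

From now on, take $\bar\lambda=\infty$, and note that $d\ge T$ is large. With probability at least $1-Cd^{-8}$, the following all hold:

- $Y\le8d$, by (3). Hence $S+B\le Cd$ at both $\hat\lambda$ and $\hat\lambda_1$, by Lemma 6(a).
- $\sup_{B\le Cd}|Z|\le C\sqrt{d\log d}$, by (4) and Doob's inequality applied to exponentials of the partial sums.
- $|\hat\sigma^2-1|\le C\sqrt{(\log d)/n}\le1/2$, by chi-square concentration.

On this event, (2) gives $|K-D|\le C_2\Gamma'$ at both $\hat\lambda$ and $\hat\lambda_1$, for an absolute $C_2$. Take $C_{\rm g}\ge4C_2$. On the same event, a switch to $\hat\lambda$ then implies $D(\hat\lambda)\le D(\hat\lambda_1)$.

Let $P$ be the probability of a switch that increases the loss. We have shown that $P\le Cd^{-8}$. A switch requires $\hat\lambda>1$, so Lemma 7 also gives $P\le e^{-cQ}$ when $Q\ge Ad$. By Lemma 6, both $D(\hat\lambda)$ and $D(\hat\lambda_1)$ have $L^2$ norm at most $Cd$. Therefore
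$$\mathbb ED(\hat\lambda_{\rm g})\le\mathbb ED(\hat\lambda_1)+Cd\sqrt P\le\mathbb ED(\hat\lambda_1)+\frac C{Q+T}.$$
With (18) and $T$ large, this proves the first claim.

For the second, note that $K(\hat\lambda_{\rm g})\le0$ and $K(\hat\lambda_{\rm g})\le\min K+C_{\rm g}\hat\sigma^2\Gamma'$. The derivation of (5) therefore gives $\mathcal E_{\rm g}\le\min F+C\Gamma'$. Finally, $F(\lambda)=\mathcal E_\lambda$ because $\delta=0$. ∎
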